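# Exact Conditions for the Weight Convergence of Elman Networks Under Unknown Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online training of an Elman network (EN) with an adaptive dead zone has two aims: the weights should converge, and the prediction error should settle at the size of the disturbance. This paper determines when both aims can be met for arbitrary bounded inputs and a disturbance of unknown amplitude $\bar\nu$. For ENs with bounded weights and recurrent matrix norm at most $\kappa$, a training rule with convergent weights and asymptotic error at most $\Gamma\bar\nu$ exists if and only if $\kappa\le1$ and $\Gamma>1$. The rule given here trains all layers from any initial weights in the class, observes no hidden state, and needs no excitation condition. For $\kappa<1$, the total error in excess of $\Gamma\bar\nu$ is bounded independently of the data. For a fixed architecture, the number of updates in $T$ steps and their total cost are then polylogarithmic in $T$. An example shows that the error bound previously stated for extended Elman backpropagation (eEBP) does not hold.**

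***Index Terms*—Adaptive dead zone, bounded disturbance, echo state property, Elman networks (ENs), weight convergence.**

## I. Introduction

Elman networks (ENs) [1] predict discrete-time sequences by feeding the hidden layer back to itself. Their online training is hard to analyze because the loss is not convex, the hidden state is not observed, and persistent disturbances can make the weights drift.

Song [2] addressed these difficulties with the extended Elman backpropagation (eEBP) algorithm, which suspends learning inside an adaptive dead zone. Theorems 1 and 2 of [2] state, one layer at a time, that a Lyapunov function does not increase and that $\limsup\|e(t)\|\le\|\Delta^*\|$, where $e(t)$ is the prediction error. A nonincreasing Lyapunov function does not imply that the weights have a limit. Moreover, $\Delta^*$ bounds an equivalent disturbance that contains the training error of the other layer, so it need not be small even for exact data. Example 1 below also shows that the bound of [2, Theorem 1] can fail as stated.

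Other analyses of gradient and least squares training use statistical or structural assumptions. Kuan *et al.* [3] treated stochastic data and bounded weights. Massé and Ollivier [4] proved local convergence of real-time recurrent learning, and Lam *et al.* [5] proved its convergence to a stationary point for a class of recurrent networks. Liu *et al.* [6] obtained global prediction bounds under a weak convexity condition. Zhang *et al.* [7] proved convergence of the estimates for the Elman state equation without excitation, but with an observed state and martingale difference noise.

For deterministic disturbances, the dead zone is classical [8], and Sokolov [9] handled unknown disturbance bounds for linear plants by set-membership estimation. Hysteresis switching [10] compares competing models up to a multiplicative factor. The closest general framework is that of Ho *et al.* [11], who select parameters consistent with past data from a compact, possibly nonlinear class. For nonconvex consistent sets, their mistake bound is a packing number, which is of order $\varepsilon^{-d}$ for $d$ parameters and margin $\varepsilon$.

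This paper proves three results for the complete network.

- Theorem 1 gives convergence of all weights and $\limsup\|e(t)\|\le\Gamma\bar\nu$ for any prescribed $\Gamma>1$. Here $\bar\nu$ is the amplitude of the external disturbance alone, and there is no additive offset. The theorem covers every compact class of ENs with the echo state property.
- Theorem 2 treats contractive ENs. It replaces the packing number by a power of $\log(1/\varepsilon)$ and bounds the total excess error and the training cost.
- Theorem 3 shows that no rule achieves $\Gamma=1$, and that no finite $\Gamma$ is achievable once the bound on the recurrent norm exceeds one.

To the best of our knowledge, neither this characterization nor such transient bounds were previously available. The proposed rule is not a gradient method. Each update solves a global feasibility problem, and the constants grow rapidly with the network size.

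Section II defines the problem and the algorithm. Section III proves the three theorems. Section IV relates them to eEBP through examples, and Section V concludes.

## II. ENs and the Dead Zone Training Algorithm

### A. EN Structure and the Training Problem

An EN with input $x(t)\in[-1,1]^p$, hidden state $z(t)\in Z=[0,1]^m$, and output $y(t)\in\mathbb R^h$ is given for $t\ge1$ by

$$z(t)=f\big(W^Ix(t)+W^Hz(t-1)\big),\qquad y(t)=f\big(W^Oz(t)\big). \tag{1}$$

As in [2], the activation $f(a)=1/(1+e^{-4a})=(1+\tanh2a)/2$ acts componentwise, so $0<f'\le1$. The weights form a vector $\theta\in\mathbb R^d$ with $d=m(p+m+h)$. Vector norms are Euclidean and matrix norms are spectral. For $R>1$ and $\kappa>0$, put

$$\Theta_\kappa=\{\theta:\ \|W^I\|\le R,\ \|W^O\|\le R,\ \|W^H\|\le\kappa\}.$$

A *stream generated in* $\Theta$ consists of arbitrary inputs and the targets

$$u(t)=y^*(t)+\nu(t),\qquad \bar\nu=\sup_t\|\nu(t)\|<\infty, \tag{2}$$

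where $y^*$ is the output of an EN with weights $\theta^*\in\Theta$, called the teacher. The set $\Theta$ is known. The weights $\theta^*$, the initial state of the teacher, and $\bar\nu$ are not. The trained network uses the weights $\theta(t)$ in step $t$, and its error is $e(t)=u(t)-y(t)$.

A *training rule* is deterministic. After step $t$, it uses the inputs and targets seen so far to choose $\theta(t+1)$. It may also replace $z(t)$ by a corrected context $z^+(t)\in Z$ for use in the next step. The rule is *convergent* on a stream if $\theta(t)$ has a limit and $z^+(t)-z(t)\to0$.

Let $D_n(\theta)$ be the largest distance between two hidden states reached from two contexts in $Z$ under the same $n$ inputs. The network has the *echo state property* [12] if $D_n(\theta)\to0$. The following facts are standard; see [13] for the critical case $\kappa=1$.

**Lemma 1:** Let $\Theta$ be a compact set of ENs with the echo state property. Then $D_n=\max_{\theta\in\Theta}D_n(\theta)$ decreases to zero. The outputs of runs started from the zero context have a common nondecreasing modulus of continuity $\omega$ in $\theta\in\Theta$, whatever the inputs and the length of the run. Every $\Theta_\kappa$ with $\kappa\le1$ is such a set, and it satisfies $D_n\le\sqrt m\,\kappa^n$.

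*Proof:* The functions $D_n(\theta)$ are continuous in $\theta$ and nonincreasing in $n$, so Dini's theorem gives $D_n\to0$. Put $R_\Theta=\max_\Theta\|W^O\|$. Restricting a longer run to its last $n$ inputs changes its output by at most $R_\Theta D_n$. Runs of length at most $n$ are uniformly continuous in the weights and inputs. These two facts give $\omega$.

The bound $\sqrt m\,\kappa^n$ follows from $f'\le1$. For $\kappa=1$, note that $|f(a)-f(a')|\le\tanh|a-a'|$ for scalars and that $s\mapsto\tanh^2\sqrt s$ is concave. For vectors, Jensen's inequality gives

$$\|f(a)-f(a')\|/\sqrt m\le\tanh(\|a-a'\|/\sqrt m).$$

Hence $D_n/\sqrt m$ is at most the $n$th iterate of $\tanh$ at $1$, which tends to zero. ∎

### B. Proposed Training Algorithm

Fix $\lambda>1$ and a set $\Theta$ as in Lemma 1. Choose integer window lengths $n(t)\to\infty$ and positive nonincreasing tolerances $\tau(t)\to0$ such that

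$$1\le n(t)\le t,\qquad n(t+1)\le n(t)+1,\qquad \tau(t)\ge R_\Theta D_{n(t)}. \tag{3}$$

For example, $n(t)=t$ and $\tau(t)=R_\Theta D_t+1/t$ will do.

Let $g_t(\theta)$ be the output at time $t$ of the network with fixed weights $\theta$, started from the zero context at time $t-n(t)$. By (3), any run with the same weights that started no later has an output within $\tau(t)$ of $g_t(\theta)$.

Let $\hat g_t$ be a surrogate with $\|\hat g_t-g_t\|\le\tau(t)$ on $\Theta$. The choice $\hat g_t=g_t$ suffices for Theorem 1. For a set $S$ of stored times and a dead zone $\Delta\ge0$, define

$$K(S,\Delta)=\{\theta\in\Theta:\ \|u(s)-\hat g_s(\theta)\|\le\Delta+3\tau(s)\ \text{ for all } s\in S\}. \tag{4}$$

Enclose $\Theta$ in a cube and bisect it repeatedly, taking the coordinates in cyclic order. Each binary word $b$ then labels a closed box $Q_b=Q_{b0}\cup Q_{b1}$. Words of length $j$ label boxes of a common diameter $\rho_j$, and $\rho_j\to0$. Fix a rounding constant $c\ge1$ and depths $J(t)\to\infty$ with $\omega(c\rho_{J(t)})\le\tau(t)$.

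*Summary of the Algorithm:*

- Step 0: Choose any $\theta(1)\in\Theta$ and any initial context. Set $\Delta=0$, $S=\emptyset$, and $t=1$.
- Step 1: Compute $y(t)$ and $e(t)$. If $\|e(t)\|\le\lambda(\Delta+6\tau(t))$, keep the weights and context and go to Step 5.
- Step 2: Otherwise, $t$ is an *update time*. Add it to $S$. While $K(S,\Delta)$ is empty, replace $\Delta$ by $\lambda(\Delta+\tau(t))$.
- Step 3: Find the lexicographically first word $b$ of length $J(t)$ for which $Q_b$ meets $K(S,\Delta)$. Take $\theta(t+1)\in\Theta$ within distance $c\rho_{J(t)}$ of a point of this intersection.
- Step 4: Let $z^+(t)$ be the final hidden state of the run that defines $g_t(\theta(t+1))$.
- Step 5: Increase $t$ by one and return to Step 1.

The value of $\Delta$ at the start of step $t$ is written $\Delta(t)$.

*Remark 1:*

- In eEBP, every update enlarges the dead zone. Here it grows only when the stored data prove that it is too small.
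- Consistent sets and multiplicative hysteresis are taken from [9]–[11]. The ordered search in Step 3 is a form of identification by enumeration [14]. It makes the weights converge when updating never stops.

## III. Weight Convergence Proof and Its Limits

### A. Convergence Proof of the Hidden and Output Layers

Write $E_s(\theta)=\|u(s)-g_s(\theta)\|$. Four estimates follow from the construction.

First, the teacher has been running since time zero, so

$$\|u(s)-\hat g_s(\theta^*)\|\le\bar\nu+2\tau(s). \tag{5}$$

Second, $t-n(t)$ is nondecreasing by (3). Because of Step 4, $y(t)$ is therefore the output of a run with fixed weights $\theta(t)$ that started no later than $t-n(t)$. Thus

$$\|y(t)-g_t(\theta(t))\|\le\tau(t). \tag{6}$$

Third, Step 1 and (6) show that every update time $s$ satisfies

$$E_s(\theta(s))\ge\|e(s)\|-\tau(s)>\lambda\big(\Delta(s)+5\tau(s)\big). \tag{7}$$

Fourth, let $s$ be an update time and let $t>s$. The weights $\theta(t)$ were chosen at an update time $t'\ge s$. Add to the bound in (4) the surrogate error $\tau(s)$ and the rounding error $\tau(t')\le\tau(s)$. This gives

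$$E_s(\theta(t))\le\Delta(t)+5\tau(s). \tag{8}$$

**Theorem 1:** Let $\Theta$ be a compact set of ENs with the echo state property, for example $\Theta_\kappa$ with $\kappa\le1$. On every stream generated in $\Theta$, the algorithm has the following properties.

1. The dead zone is eventually constant, and its final value satisfies $\Delta_\infty\le\lambda\bar\nu$.
2. The algorithm is convergent, with $\theta(t)\to\theta_\infty\in\Theta$. If $\Delta_\infty>0$, there are only finitely many updates.
3. The prediction error satisfies
$$\limsup_{t\to\infty}\|e(t)\|\le\lambda\Delta_\infty\le\lambda^2\bar\nu. \tag{9}$$
The same bound holds for the fixed network $\theta_\infty$, run on the stream from any context.

*Proof:* If $K(S,\Delta)$ is empty at time $t$, then $\theta^*$ violates (4) for some $s\in S$. By (5),

$$\bar\nu>\Delta+\tau(s)\ge\Delta+\tau(t).$$

The new dead zone is therefore below $\lambda\bar\nu$. The first increase makes $\Delta$ positive, and every later increase multiplies it by at least $\lambda$. Hence there are finitely many increases in all. This proves item 1 and shows that Step 2 terminates.

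If there are finitely many updates, convergence is immediate and (9) follows from Step 1. Suppose that there are infinitely many.

Once $\Delta$ is constant, the nonempty sets $K_t$ used in Step 3 decrease with $t$. Fix $j$, and let $b_j(t)$ be the first word of length $j$ whose box meets $K_t$. This word can only move forward in a finite ordered set, so it is eventually constant. A box meets $K_t$ exactly when one of its halves does. Hence $b_j(t)$ is a prefix of the word chosen in Step 3 whenever $J(t)\ge j$.

At all late update times, $\theta(t+1)$ is thus within $c\rho_{J(t)}$ of one fixed box of diameter $\rho_j$. Since $j$ is arbitrary, $\theta(t)$ is a Cauchy sequence. Let $\theta_\infty$ be its limit.

For fixed $n$ and a late update time $t$, the states $z(t)$ and $z^+(t)$ result from the same last $n$ inputs, with weights $\theta(t)$ and $\theta(t+1)$, respectively. Their distance is at most $D_n+o(1)$. The context corrections therefore tend to zero.

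Letting $t\to\infty$ in (8) and using (6) gives, at every update time $s$,

$$\|e(s)\|\le\Delta_\infty+6\tau(s)+\omega(\|\theta(s)-\theta_\infty\|)=\Delta_\infty+o(1).$$

Late update times also satisfy $\|e(s)\|>\lambda\Delta_\infty$. It follows that $\Delta_\infty=0$ and that $e(s)\to0$ along the update times. At all other times, $\|e(t)\|\le6\lambda\tau(t)$. This proves item 2 and (9).

Finally, in both cases the output of the fixed network $\theta_\infty$ is within $2\tau(t)+\omega(\|\theta(t)-\theta_\infty\|)$ of $y(t)$, which completes the proof. ∎

*Remark 2:*

- The algorithm does not refer to the teacher. Thus (9) holds for any bounded targets, with $\bar\nu$ replaced by the best uniform approximation error over all networks in $\Theta$ and all initial contexts. This includes one-step prediction, where $x(t+1)=u(t)$.
- A network that uses the weights $\theta(t)$ without Step 4 also satisfies (9). For each $n$, its output is within $R_\Theta D_n+o(1)$ of that of the fixed network $\theta_\infty$.
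- The limit $\theta_\infty$ need not equal $\theta^*$, since the inputs need not identify the teacher.

### B. Bounds on the Transient and the Training Cost

In this subsection, $\Theta=\Theta_\kappa$ with $\kappa<1$. The symbol $C$ and the constants implied in $O(\log\cdot)$ depend only on $p,m,h,R,\kappa,\lambda$. The first step is a polynomial approximation that is uniform in the window length.

**Lemma 2:** There is a fixed partition of $\Theta_\kappa$ into finitely many semialgebraic pieces with the following property. For all inputs, all $t$, and all integers $\ell\ge0$, the function $g_t$ is within $\sqrt h\,2^{-\ell}$ of a Taylor polynomial of degree at most $\ell$ on each piece. Moreover, one can take $\omega(\rho)=C\rho$.

*Proof:* On the strip $|\operatorname{Im}a|\le\eta\le\pi/8$, the function $f$ is holomorphic and satisfies

$$|f(a)|\le1,\qquad |f'(a)|=|\cosh2a|^{-2}\le\Lambda:=\cos^{-2}(2\eta).$$

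Choose $\eta>0$ so small that $\Lambda\kappa<1$ and $(R+1)\Lambda\eta\le\pi/16$. Then choose $r\in(0,1]$ such that

$$r\sqrt{p+m}+(\kappa+r)\Lambda\eta\le\eta,\qquad r\sqrt m\le\pi/16. \tag{10}$$

Compare the run for $\theta\in\Theta_\kappa$ with the run for a complex $\theta'$ satisfying $\|\theta'-\theta\|\le r$. If the previous hidden states differ by at most $\Lambda\eta$, then the hidden preactivations differ by at most $\eta$, by (10). The new hidden states then again differ by at most $\Lambda\eta$. Both runs start from zero, so this holds at every step. The output preactivations differ by at most $r\sqrt m+(R+r)\Lambda\eta\le\pi/8$.

Each component of $g_t$ is therefore holomorphic and bounded by $1$ on the complex ball of radius $r$ about $\theta$. By Cauchy's estimate on complex lines, its homogeneous Taylor term of degree $j$ is at most $2^{-j}$ in modulus on the ball of radius $r/2$. Cover $\Theta_\kappa$ by finitely many of these smaller balls and take successive differences to obtain the partition. Cauchy's estimate also bounds each gradient at $\theta$ by $1/r$. Since $\Theta_\kappa$ is convex, this gives the linear modulus. ∎

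The next lemma counts how often weights that fit the earlier samples can fail on a new one. Its proof combines the entrywise power method of Alon [15] with the determinant argument used for the eluder dimension in [16].

**Lemma 3:** Let $0<\varepsilon\le1/2$. Suppose that times $t_1,\dots,t_N$ and weights $\theta_1,\dots,\theta_N\in\Theta_\kappa$ satisfy

$$E_{t_j}(\theta_j)\ge\varepsilon,\qquad E_{t_j}(\theta_i)\le E_{t_j}(\theta_j)/\lambda\quad(j<i).$$

Then $N\le C\log^{d+2}(1/\varepsilon)$.

*Proof:* At the cost of a constant factor, assume that all $\theta_i$ lie in one piece of Lemma 2. Assume also that $N\ge2$, and put $L=\log(1/\varepsilon)$.

Choose $\alpha\in(0,1/2]$ with $(\lambda^{-1}+\alpha)/(1-\alpha)\le\lambda^{-1/2}$. On the piece, approximate $g_{t_j}$ within $\alpha\varepsilon$ by a polynomial map $G_j$ of degree at most $\ell\le CL$. The polynomials

$$q_j(\theta)=\frac{\|u(t_j)-G_j(\theta)\|^2}{\|u(t_j)-G_j(\theta_j)\|^2}$$

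satisfy $q_j(\theta_j)=1$ and $q_j(\theta_i)\le1/\lambda$ for $j<i$. Because $g_{t_j}$ takes values in $[0,1]^h$, they also satisfy $0\le q_j(\theta_i)\le B:=(3+2\sqrt h/\varepsilon)^2$ for all $i$.

Put $k=\lceil\log N/\log\lambda\rceil$ and $X_{ij}=q_j(\theta_i)^k$. The columns of $X$ are evaluations of polynomials of degree at most $2k\ell$ in $d$ variables. Its row space $V\subset\mathbb R^N$ therefore has dimension at most $(2k\ell+1)^d$.

Let $\psi_i$ be the $i$th row of $X$, and let $\phi_j$ be the orthogonal projection of the $j$th unit vector onto $V$. Then

$$\psi_i^T\phi_j=X_{ij},\qquad \|\psi_i\|^2\le H:=NB^{2k},\qquad \sum_j\phi_j\phi_j^T=I_V.$$

Define the positive definite operators $A_i=I_V/H+\sum_{j<i}\phi_j\phi_j^T$ on $V$. They satisfy

$$\psi_i^TA_i\psi_i\le1+N\lambda^{-2k}\le2.$$

Since $\psi_i^T\phi_i=1$, the Cauchy–Schwarz inequality gives $\phi_i^TA_i^{-1}\phi_i\ge1/2$. Hence $\det A_{i+1}\ge\frac32\det A_i$. As $A_{N+1}=(1+H)A_1$, it follows that

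$$N\log\tfrac32\le(2k\ell+1)^d\log(1+H)\le C(L\log N)^{d+1}.$$

Finally, $(\log N)^{d+1}\le CN^{1/(d+2)}$, which yields $N\le CL^{d+2}$. ∎

The design parameters are now specified as follows. Put $A=2/\log(1/\kappa)$, $n(1)=1$, and

$$n(t+1)=\min\{n(t)+1,\lceil A\log(t+2)\rceil\},\qquad \tau(t)=\tau_0t^{-2}. \tag{11}$$

For large $t$, one has $n(t)=\lceil A\log(t+1)\rceil$. By Lemma 1, condition (3) holds for a suitable constant $\tau_0\ge1$. Let $\hat g_t$ be the piecewise Taylor polynomial of Lemma 2, of degree $O(\log(t+1))$, and take $J(t)=O(\log(t+1))$.

In Step 3, take the center of $Q_b$ divided by $1+\rho_{J(t)}/\min(R,\kappa)$. This point lies in $\Theta_\kappa$ and is admissible with $c=1+\max_{\Theta_\kappa}\|\theta\|/\min(R,\kappa)$.

Cost is counted in arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$ on real numbers. The following result of Renegar [17, Theorem 1.1] is used. Consider a Boolean combination of sign conditions on $N$ polynomials of degree at most $\ell$, with $\ell\ge2$, in $d$ real variables. Its satisfiability can be decided with $(N\ell)^{O(d)}$ operations and evaluations of the Boolean formula.

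**Theorem 2:** With these choices, the following bounds hold on every stream generated in $\Theta_\kappa$, where $\kappa<1$.

1. For $0<\varepsilon\le1/2$,
$$\#\{t:\ \|e(t)\|>\lambda^2\bar\nu+6\lambda\tau(t)+\varepsilon\}\le C\log^{d+2}(1/\varepsilon).$$
2. The total excess error satisfies
$$\sum_{t\ge1}\max\{0,\|e(t)\|-\lambda^2\bar\nu\}\le C.$$
3. Suppose that $\bar\nu\le\sqrt h$, as holds for targets in $[0,1]^h$. For $T\ge2$, the first $T$ steps contain at most $C\log^{d+3}T$ updates. The memory used and the total cost of these updates are at most $C(\log T)^{O(d^2)}$. Every other step requires one forward pass and a constant amount of bookkeeping.

*Proof:* Since $\Delta(t)\le\lambda\bar\nu$, every time counted in item 1 is an update time. If $s<t$ are two such times, then (7) and (8) give

$$E_s(\theta(s))>\lambda\big(\lambda\bar\nu+5\tau(s)\big)+\varepsilon\ge\lambda E_s(\theta(t))+\varepsilon.$$

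The first inequality holds for every counted time $s$. Lemma 3 now proves item 1.

The quantity $\|e(t)\|-\lambda^2\bar\nu-6\lambda\tau(t)$ is at most $\sqrt h$. Integrate the count in item 1 over $0<\varepsilon\le\sqrt h$, using its value at $1/2$ for larger $\varepsilon$. The integral is bounded by a constant, and $\sum_t\tau(t)<\infty$. This proves item 2.

Up to time $T$, every positive value of $\Delta$ lies between $\lambda T^{-2}$ and $\lambda\sqrt h$. Hence there are $O(\log T)$ increases. By (7) and (8), the update times $t\le T$ with a common value of $\Delta(t)$ satisfy Lemma 3 with $\varepsilon=T^{-2}$. This gives the bound on the number of updates.

Each surrogate is computed by propagating power series, truncated at degree $O(\log T)$, through $O(\log T)$ steps of (1). This costs $C(\log T)^{O(d)}$ operations. Deciding whether a box meets $K(S,\Delta)$ involves $O(\log^{d+3}T)$ polynomials of degree $O(\log T)$. By [17], one such test costs $C(\log T)^{O(d^2)}$.

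Step 2 uses one test per update and one per increase of $\Delta$. Step 3 uses $J(t)$ tests, obtained by descending the tree and trying the first half of each box. Only the surrogates, their targets, and the last $n(t)$ inputs need to be retained. Summing over the updates completes the proof. ∎

### C. Necessity of the Conditions

In the next theorem, the trained network may have any fixed number of hidden neurons and unrestricted weights. The inputs are exogenous. The teachers use only the first input, hidden neuron, and output, and all their other weights are zero. The unused inputs are set to $0$ and the unused targets to $1/2$. The proof displays only first components.

**Theorem 3:** Fix any training rule and any $\delta>0$.

1. If $\kappa>1$, there is a stream generated in $\Theta_\kappa$ with $\bar\nu\le\delta$ on which either the rule is not convergent or $\limsup\|e(t)\|\ge c_0$. The constant $c_0>0$ depends only on $\kappa$ and $R$.
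2. For every $\kappa>0$, there is a stream generated in $\Theta_\kappa$ with $\bar\nu\le\delta$ on which either $\limsup\|e(t)\|>\bar\nu$ or the rule is not convergent to a network with the echo state property.

*Proof of item 1:* The idea is that a convergent rule eventually cannot react within a fixed delay, while an unstable teacher amplifies a hidden difference within such a delay.

Fix $1<w<\min(\kappa,R)$. For $v\in[w,R]$, consider the teacher

$$z_v(t)=f\big(vx(t)+wz_v(t-1)\big),\qquad y_v(t)=f(z_v(t)),\qquad z_v(0)=1/2.$$

The increasing map $\xi\mapsto\tanh(w\xi)$ has a positive fixed point $\zeta$ that attracts every positive starting point. Assume without loss of generality that $\delta<\zeta$. Choose $n$ such that the $n$th iterate of this map at $\delta$ is at least $\zeta/2$, and put

$$2c_0=f(1/2)-f(1/2-\zeta/4).$$

The stream is built in stages. At the start of stage $i$, the data are fixed up to a time $T_i$, all inputs so far are nonpositive, and some $v=v_i\in[w,R)$ satisfies $|u(t)-y_v(t)|<\delta$ for $t\le T_i$. Initially, $T_1=0$ and $v_1=w$. By continuity, some $v'\in(v,R)$ satisfies the same strict inequalities.

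For $t>T_i$, apply the inputs $x(t)=-wz_v(t-1)/v\in[-1,0]$. They hold $z_v(t)$ at $1/2$. Since all inputs are nonpositive, $z_{v'}\le z_v$. Thus $\xi(t)=1-2z_{v'}(t)$ is nonnegative for $t>T_i$ and obeys

$$\xi(t+1)=\tanh\big(w\xi(t)+w(v'/v-1)\big).$$

The added constant is positive. Hence there is a first time $t_i>T_i$ with $\xi(t_i)\ge\delta$, and $\xi(t_i+n)\ge\zeta/2$. Put $T_{i+1}=t_i+n$. At that time, $y_v$ and $y_{v'}$ differ by at least $2c_0$.

For $T_i<t<t_i$, set $u(t)=y_v(t)$. These targets are within $\xi(t)/2<\delta$ of $y_{v'}(t)$ as well. They determine $\theta(t_i)$ and $z^+(t_i-1)$. Let $\hat y_i$ be the output at time $T_{i+1}$ obtained from this context with the weights frozen at $\theta(t_i)$ and no further corrections.

Choose $v_{i+1}\in\{v,v'\}$ such that $|y_{v_{i+1}}(T_{i+1})-\hat y_i|\ge c_0$. Use its exact outputs as the targets for $t_i\le t\le T_{i+1}$. This completes the stage.

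The nondecreasing sequence $v_i$ has a limit in $[w,R]$. By continuity at each fixed time, the limiting teacher generates the whole stream with $\bar\nu\le\delta$. Suppose that the rule is convergent on this stream. The delay $n$ is fixed, so uniform continuity of $n+1$ steps of (1) on compact sets gives $y(T_{i+1})-\hat y_i\to0$. Therefore $\limsup\|e(t)\|\ge c_0$.

*Proof of item 2:* Assume that $\delta\le1$, and put $Y(x)=f(f(x))$. Use the two memoryless teachers $Y(x)$ and $Y(-x)$, which belong to every $\Theta_\kappa$. Their outputs differ by at most $2|x|$, and $Y'(0)>0$. Set

$$\sigma_i=(-1)^i,\qquad a_i=\delta2^{-i-1},\qquad \delta_1=0,\qquad \delta_{i+1}=\delta_i+2a_i<\delta.$$

Let $P_t(x)$ be the output that the trained network would give in step $t$ for the input $x$. This function is determined before $x(t)$ is chosen.

During stage $i$, choose $x(t)\in\{0,a_i\}$ to maximize $|P_t(x)-Y(\sigma_ix)|$, and call the maximum $M_t$. Set $u(t)=Y(\sigma_ix(t))\pm\delta_i$, with the sign that makes the error equal to $\delta_i+M_t$ in modulus. End the stage after the first step with $M_t\le a_i^2$. The targets of stage $i$ are within $\delta_{i+1}$ of both teachers.

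If stage $i$ never ends, the teacher $Y(\sigma_ix)$ generates the stream with $\bar\nu\le\delta_i$. In that case,

$$\limsup\|e(t)\|\ge\delta_i+a_i^2>\bar\nu.$$

Otherwise, all stages end, either teacher gives $\bar\nu\le\delta$, and $x(t)\to0$. At the last step $t_i$ of stage $i$,

$$\frac{P_{t_i}(a_i)-P_{t_i}(0)}{a_i}=\sigma_iY'(0)+O(a_i). \tag{12}$$

Suppose that the rule is convergent to a network with the echo state property. Let $\Phi$ be the state map of this network under zero input. The nested compact sets $\Phi^n(Z)$ shrink to a point. Also, $z^+(t)-\Phi^n(z^+(t-n))\to0$ for every fixed $n$. Hence $z^+(t)$ converges.

The derivative $P_t'(x)$ is a continuous function of $\theta(t)$, $z^+(t-1)$, and $x$. By the mean value theorem, the left side of (12) therefore converges. Its right side does not, and this contradiction completes the proof. ∎

**Corollary 1:** Let $\kappa,\Gamma>0$. There is a rule with weights in $\Theta_\kappa$ that is convergent and satisfies $\limsup\|e(t)\|\le\Gamma\bar\nu$ on every stream generated in $\Theta_\kappa$ if and only if

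$$\kappa\le1\quad\text{and}\quad\Gamma>1.$$

*Proof:* For sufficiency, apply Theorem 1 with $\lambda=\sqrt\Gamma$. If $\kappa>1$, apply item 1 of Theorem 3 with $\delta<c_0/\Gamma$. If $\kappa\le1$, every limit in $\Theta_\kappa$ has the echo state property, so item 2 excludes $\Gamma\le1$. ∎

*Remark 3:*

- The strict inequality $\Gamma>1$ is the price of convergence. To see this, let $\theta(t+1)$ minimize $\max_{s\le t}(E_s(\theta)-\tau(s))$ over $\Theta$, and apply Step 4 at every step. The minimum is at most $\bar\nu$, so $\|e(s)\|\le\bar\nu+2\tau(s)+\omega(\|\theta(s)-\theta(t)\|)$ for $s<t$. Passing to convergent subsequences of the weights gives $\limsup\|e(t)\|\le\bar\nu$.
- A bound on the weights is necessary. For zero inputs and targets identically equal to $1$, any convergent rule has an error bounded away from zero. Teachers with large output weights make $\bar\nu$ arbitrarily small on these same data.
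- The supremum in (2) cannot be replaced by a limit superior. Under zero input, hold the target at $1/2$ or at $f(1/2)$, and switch whenever its error falls below $1/10$. If switching stops, the disturbance is eventually zero but the error does not vanish. If it never stops, the output has no limit. By the last proof, the rule is then not convergent to a network with the echo state property.

## IV. Examples

*Example 1 (eEBP with exact data):* For $p=m=h=1$, the output-layer recursion of [2, (15)–(18)] has the form

$$W^O(t+1)=W^O(t)+\gamma(t)f'\big(W^O(t)z(t)\big)z(t)e(t),\qquad \Delta(t+1)=\Delta(t)+\gamma(t)|e(t)|.$$

Here $0<\gamma(t)\le1$ if $|e(t)|\ge|\Delta(t)|$, and $\gamma(t)=0$ otherwise.

Give the teacher and the trained network zero hidden weights. Start the hidden-layer dead zone at $1$, so that this layer is never updated and $z(t)=1/2$. Let the teacher have output weight $1$, let $\nu=0$, and start from $W^O=0$ and $\Delta\ge0$. The equivalent disturbance is zero, so [2, Theorem 1] applies with $\Delta^*=0$ and asserts that $e(t)\to0$.

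One update raises the output by at most $e(t)/4$, so the error stays positive. If no update occurs, the error is constant. Otherwise, $\Delta$ is positive after the first update and never decreases. If $e(t)$ tended to zero, it would fall below $\Delta(t)$ and then remain frozen at a positive value. Thus $e(t)$ does not tend to zero. On the same data, the proposed algorithm has a summable error by Theorem 2.

*Example 2 (An arbitrary hidden layer):* Consider the setting of [2, Theorem 1], in which the hidden layer is trained by some other rule and no stability assumption is made on it. For a row vector $w_k^*$ with $\|w_k^*\|\le R$, the equivalent disturbance of output $k$ is $\tilde\nu_k(t)=u_k(t)-f(w_k^*z(t))$.

Apply the algorithm to each output row separately, omitting Step 4. Take $\Theta$ to be the ball of radius $R$ in $\mathbb R^m$, $g_t(w)=f(wz(t))$, and $\tau(t)=t^{-2}$. Estimates (5)–(8) remain valid, and Lemma 2 holds because $f$ is bounded on a strip. The proofs of Theorems 1 and 2 therefore apply with $d=m$. Every row converges, and

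$$\limsup_{t\to\infty}|e_k(t)|\le\lambda^2\sup_t|\tilde\nu_k(t)|,\qquad 1\le k\le h.$$

This gives a corrected form of [2, Theorem 1], with actual weight convergence and a separate bound for each output.

*Example 3 (Unequal disturbance levels):* To obtain separate bounds while training all layers, run one single-output copy of the algorithm for each output. Together, the copies form an EN with $hm$ hidden neurons and a block diagonal recurrent matrix. For a teacher in $\Theta_\kappa$ with $\kappa\le1$, all its weights converge, and

$$\limsup_{t\to\infty}|e_k(t)|\le\lambda^2\sup_t|\nu_k(t)|,\qquad 1\le k\le h.$$

An undisturbed output is therefore learned with vanishing error, however noisy the other outputs are.

## V. Conclusion

For norm-bounded ENs under disturbances of unknown amplitude, convergent online training with asymptotic error gain $\Gamma$ is possible exactly when the recurrent norm bound is at most one and $\Gamma>1$. One adaptive dead zone algorithm covers this entire range. Under strict contraction, it has a uniformly bounded total excess error and a polylogarithmic update cost for each fixed architecture. The exponents in Theorem 2 are not claimed to be optimal. Determining them, and finding subclasses of ENs for which the updates can be computed in time polynomial in the number of weights, remain open problems.
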